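# A geometric characterization of barrier complexity for interior point methods without self-concordance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study barriers for convex cones that need not be self-concordant, and are only required to be smooth on their sections with respect to suitable inner products. Such a barrier has a parameter $\vartheta$ and a smoothness constant $\kappa$, and yields a short step method with $O(\sqrt{\vartheta\kappa}\,\log(1/\bar\epsilon))$ iterations. For every regular cone we characterize the attainable pairs $(\vartheta,\kappa)$, with no loss in $\vartheta$ and a polynomial loss in $\vartheta\kappa$. They are governed by two invariants: a rank, which measures the length of monotone chains, and the Euclidean distortion of the local order norms. In particular, a family of cones has barriers with dimension-free parameters if and only if both invariants are bounded. The proof rests on an exact duality between chains and convex functions, and gives a universal barrier that adapts to the cone. No such characterization holds for self-concordant barriers: we exhibit cones with $\vartheta=2$ and $\kappa=O(1)$ on which every self-concordant barrier has a parameter at least proportional to the dimension.

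## 1. Introduction

We consider the question of which geometric properties of a convex cone determine the quality of its best barrier. Every regular cone in $\mathbb R^n$ has a self-concordant barrier with parameter $n$, while the second order cone has one with parameter $2$. Outside special families, little is known about where a given cone lies between these extremes.

Our starting point is the work of de Klerk, Glineur and Taylor [12]. They observed that self-concordance amounts to smoothness and strong convexity on all Dikin ellipsoids, measured in the local inner product. Their bound for an inexact Newton step uses this property for a single radius. This suggests taking smoothness at a single scale as the definition of a barrier. We show that the resulting class still supports path-following, and that for this class the question above can be answered for all cones.

### Related work

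Nesterov and Nemirovski [17] constructed the universal barrier, with parameter $O(n)$. The value $n$ is attained by that barrier [13], by the canonical barrier [7, 10], and by the entropic barrier [4, 5] used by Abernethy and Hazan [1]. These guarantees depend on the cone only through its dimension. The optimal parameter is known for homogeneous cones [8], and was recently found for the three-dimensional power cone [23]. General lower bounds are given in [17, 9].

Several authors have gone beyond exact self-concordance. Mehrotra and Sun [14] treated constraints whose Hessians vary by a bounded factor, and Schurr, O'Leary and Tits [20] allowed inexact derivatives. Closest to our motivation is the work of Bubeck, Cohen, Lee and Li [3]. They solve $\ell_p$ regression by a homotopy method with accelerated inner iterations, faster than the standard bound for any symmetric self-concordant barrier. These works concern particular problem classes or assume that a barrier is given.

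Our construction follows a pattern known from the renorming theorem of Pisier [19] and its use for mirror descent [21]: a convex function is obtained as the value of an extremal problem. We also use Moreau regularization, and the principle that convex envelopes inherit upper bounds on second differences; see e.g. [11].

### Outline and contributions of this paper

This work makes three contributions.

1. We characterize the smooth barriers of an arbitrary regular cone by its rank $r$ and distortion $d$ (Theorem 3.3). The best value of $\sqrt{\vartheta\kappa}$ lies between $\max\{r,d\}^{1/2}$ and $O(r^{9/2}d^2)$, whatever the dimension.
2. We show that every smooth barrier gives a short step method. Since our universal barrier is not known to be efficiently computable, we also give a feasibility method that needs no barrier and is polynomial in $r$ and $d$.
3. We show that smooth barriers can improve on all self-concordant barriers by a factor of order $\sqrt n$ in the short step bound, which is the largest possible order.

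Section 2 introduces smooth barriers. Section 3 defines the two invariants and states the main theorem, which is proved in Sections 4 and 5. The algorithms are analysed in Section 6, and examples follow in Section 7.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^n$ is a regular cone, i.e. it is closed, convex and pointed, and has nonempty interior $K^\circ$. Its dual cone is $K^*$, and $x\preceq y$ means $y-x\in K$. Logarithms are natural.

### 2.1. Order norms

The *order norm* at $x\in K^\circ$ is
$$
|v|_x=\min\{\lambda\ge0:\ -\lambda x\preceq v\preceq\lambda x\}=\max_{s\in K^*\setminus\{0\}}\frac{|\langle s,v\rangle|}{\langle s,x\rangle}.
$$
Its unit ball is $(K-x)\cap(x-K)$, and it is the infinitesimal form of Thompson's metric [22]. For $x,y\in K^\circ$ and $u,u'\in K$, the definition gives
$$
|v|_x\le|v|_y\,|y|_x,\qquad |x+u|_x=1+|u|_x,\qquad |u-u'|_x\le\max\{|u|_x,|u'|_x\}.\tag{2.1}
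$$

### 2.2. Homogeneous convex functions

We call $F:K^\circ\to\mathbb R$ *$\vartheta$-homogeneous* if $F(tx)=F(x)-\vartheta\log t$ for all $t>0$.

**Lemma 2.1.** *If $F$ is convex and $\vartheta$-homogeneous, then $F$ is nonincreasing for $\preceq$, and $F(x)-F(y)\le\vartheta\log|y|_x$ for all $x,y\in K^\circ$.*

*Proof.* For $u\in K^\circ$, convexity gives $F(x+u)\le(1-t)F(x/(1-t))+tF(u/t)$. The right-hand side tends to $F(x)$ as $t\downarrow0$. The case $u\in K$ follows by continuity. For the last claim, use $y\preceq|y|_x\,x$. ∎

### 2.3. Smooth barriers

For a differentiable convex $F$, write $D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle$. The *sections* of $F$ are the open convex sets
$$S(z)=\{y\in K^\circ:\ D_F(y,z)<1\},\qquad z\in K^\circ.$$
We say that $F$ is *$\kappa$-smooth* on $S$ for a norm $\|\cdot\|$ if $D_F(y',y)\le\frac\kappa2\|y'-y\|^2$ for all $y,y'\in S$.

**Definition 2.2 (Smooth barrier).** Let $\vartheta\ge1$. A differentiable, convex, $\vartheta$-homogeneous function $F$ that tends to $+\infty$ at the boundary of $K$ is a *$(\vartheta,\kappa)$-barrier* if there are inner products $\langle\cdot,\cdot\rangle_x$, $x\in K^\circ$, with the following property. For every section $S$ and every $x\in S$, in the induced norm $\|\cdot\|_x$,

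1. $S$ has diameter at most $1$;
2. $F$ is $\kappa$-smooth on $S$.

No second derivative is required. The classical barriers are included, up to absolute constants.

**Proposition 2.3.** *If $F$ is a $\vartheta$-homogeneous self-concordant barrier, then $16F$ is a $(16\vartheta,220)$-barrier.*

*Proof.* Let $H$ be the Hessian of $F$ and $t=\|y-z\|_{H(z)}$. By [16, §5.1], $D_F(y,z)\ge t-\log(1+t)$. Hence $t<0.4$ on the section of $16F$ at $z$. On this section, $H(y)$ therefore lies between $0.36H(z)$ and $H(z)/0.36$. The norms $\|\cdot\|_x=\frac34\|\cdot\|_{H(x)}$ give the result. ∎

Smoothness is only assumed on sections, so we need a criterion for staying inside one.

**Lemma 2.4.** *Let $F$ be a $(\vartheta,\kappa)$-barrier, let $x\in S(z)$, and let $\mathcal A$ be an affine subspace through $z$. Put $G=D_F(\cdot,z)$, and let $g$ be the gradient of $G$ along $\mathcal A$ for $\langle\cdot,\cdot\rangle_x$. Let $y\in\mathcal A\cap S(z)$ and let $v$ be parallel to $\mathcal A$.*

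*(a) If $q:=G(y)+\langle g(y),v\rangle_x+\frac\kappa2\|v\|_x^2<1$, then $y+v\in S(z)$ and $G(y+v)\le q$.*

*(b) If $\sqrt{G(y)}+\sqrt{\kappa/2}\,\|v\|_x<1$, then $y+v\in S(z)$.*

*Proof.* (a) As long as $y+tv$, $t\in[0,1]$, lies in $S(z)$, smoothness gives $G(y+tv)\le\max\{G(y),q\}<1$. The corresponding sublevel set of $G$ is closed in $\mathbb R^n$, because $F$ tends to infinity at the boundary. Since $S(z)$ is open, the segment cannot leave it.

(b) Part (a) with $v=-g(y)/\kappa$, together with $G\ge0$, gives $\|g(y)\|_x^2\le2\kappa G(y)$. Hence $q\le(\sqrt{G(y)}+\sqrt{\kappa/2}\,\|v\|_x)^2$ for every $v$. ∎

## 3. Rank and distortion of a cone

**Definition 3.1 (Distortion).** The *distortion* $d=d(K)$ is the least number such that, for every $x\in K^\circ$, some norm $N_x$ induced by an inner product satisfies $|v|_x\le N_x(v)\le d\,|v|_x$ for all $v$.

Thus $d$ measures how well the largest symmetric neighbourhood of a point in $K$ can be approximated by an ellipsoid. John's theorem gives $d\le\sqrt n$.

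**Definition 3.2 (Rank).** Let $\rho>1$. A *$\rho$-chain* of length $k$ is a sequence $x_0\preceq x_1\preceq\dots\preceq x_k$ in $K^\circ$ with $|x_i|_{x_{i-1}}\ge\rho$ for $i=1,\dots,k$. The *rank at scale $\rho$* is
$$
r_\rho=r_\rho(K)=\sup\frac{k\log\rho}{\log|x_k|_{x_0}},
$$
where the supremum is over all $\rho$-chains of length $k\ge1$. We write $r=r_2$.

The chain $x,\rho x$ shows that $r_\rho\ge1$. In the nonnegative orthant one may multiply the coordinates by $\rho$ one at a time, so there $r_\rho\ge n$. We will see that $r_\rho$ equals the usual rank on symmetric cones.

We may now state the main result.

**Theorem 3.3.** *Let $K$ be a regular cone.*

*(a) For every $\rho>1$, $K$ has a $(\vartheta,\kappa)$-barrier with*
$$
\vartheta=\max\Big\{1,\frac{r_\rho}{\log\rho}\Big\},\qquad \kappa=41\cdot10^6\,\vartheta^8d^4\rho^{12}.
$$

*(b) Every $(\vartheta,\kappa)$-barrier for $K$ satisfies*
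$$
\vartheta\ge\max\Big\{1,\frac{r_\rho}{\log\rho}\Big\}\ \text{ for all }\rho>1+\sqrt{\kappa/2},\qquad\text{and}\qquad\max\{r,d\}\le\vartheta\sqrt{2\kappa}.
$$

The same expression for $\vartheta$ appears in both parts. If $K$ has any $(\vartheta,\kappa)$-barrier, then the construction in (a), with $\rho=2+\sqrt\kappa$, has parameter at most $\vartheta$ and smoothness constant $O(\vartheta^{12}\kappa^8)$.

**Corollary 3.4.** *Let $\chi(K)$ be the infimum of $\sqrt{\vartheta\kappa}$ over all smooth barriers for $K$. For an absolute constant $C$,*
$$\max\{r,d\}^{1/2}\le\chi(K)\le C\,r^{9/2}d^2.$$
*In particular, a family of cones has barriers with bounded $\vartheta$ and $\kappa$ if and only if $r$ and $d$ are bounded on the family.*

*Proof.* Take $\rho=2$ in (a). For the lower bound, use (b) and the inequality $\kappa\ge8$ shown in Section 5.2. ∎

## 4. Convex potentials from chains

A *$(\vartheta,\rho)$-potential* is a $\vartheta$-homogeneous function $\Phi:K^\circ\to\mathbb R$ such that
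$$
\Phi(x)-\Phi(y)\ge1\quad\text{whenever } x\preceq y\text{ and }|y|_x\ge\rho.\tag{4.1}
$$
The key fact is that chains are the only obstruction to the existence of a *convex* potential.

**Theorem 4.1.** *A convex $(\vartheta,\rho)$-potential exists if and only if $\vartheta\ge r_\rho/\log\rho$.*

*Proof.* Let $\Phi$ be a convex potential. By Lemma 2.1, every $\rho$-chain satisfies
$$k\le\Phi(x_0)-\Phi(x_k)\le\vartheta\log|x_k|_{x_0},$$
which proves necessity.

Conversely, let $\vartheta\ge r_\rho/\log\rho$ and fix $e\in K^\circ$. Define
$$
V(x)=\inf\big\{\vartheta\log|e|_{x_0}-k:\ x_0,\dots,x_k\text{ is a $\rho$-chain with }x_k=x,\ k\ge0\big\}.
$$
Each such chain satisfies $k\le\vartheta\log|x|_{x_0}\le\vartheta\log|x|_e+\vartheta\log|e|_{x_0}$. Hence $V(x)\ge-\vartheta\log|x|_e$, and $V$ is finite. Scaling a chain shows that $V$ is $\vartheta$-homogeneous. Appending a point to a chain shows that $V$ satisfies (4.1).

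Let $\Phi$ be the convex envelope of $V$. That is, $\Phi(x)$ is the infimum of $\sum_iw_iV(x_i)$ over all finite convex combinations $x=\sum_iw_ix_i$ of points in $K^\circ$. By compactness, some $s_0$ in the interior of $K^*$ satisfies $|x|_e\le\langle s_0,x\rangle$ on $K$. So $V$ has the convex minorant $-\vartheta\log\langle s_0,\cdot\rangle$, and $\Phi$ is finite, convex and $\vartheta$-homogeneous.

It remains to show that $\Phi$ satisfies (4.1). Let $y=x+u$ with $u\in K$ and $|y|_x\ge\rho$. Choose $s\in K^*\setminus\{0\}$ with $\langle s,u\rangle=|u|_x\langle s,x\rangle$. Given a convex combination $x=\sum_iw_ix_i$, put
$$
y_i=x_i+\frac{\langle s,x_i\rangle}{\langle s,x\rangle}\,u .
$$
Then $\sum_iw_iy_i=y$ and $x_i\preceq y_i$. Moreover,
$$|y_i|_{x_i}\ge\frac{\langle s,y_i\rangle}{\langle s,x_i\rangle}=1+|u|_x\ge\rho.$$
Therefore $\Phi(y)\le\sum_iw_iV(y_i)\le\sum_iw_iV(x_i)-1$. Taking the infimum completes the proof. ∎

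We record two properties of a convex $(\vartheta,\rho)$-potential $\Phi$. First, for $x\preceq y$, cut the segment $[x,y]$ at the points where $|\cdot|_x$ equals $\rho,\rho^2,\dots$ By (2.1), these points form a $\rho$-chain starting at $x$. With Lemma 2.1, this gives
$$
\Phi(x)-\Phi(y)\ge\lfloor\log|y|_x/\log\rho\rfloor.\tag{4.2}
$$
Second, let $\rho\ge2$ and let $u\in K$ with $|u|_x\ge1$. Convexity gives
$$(\rho-1)\big(\Phi(x)-\Phi(x+u)\big)\ge\Phi(x)-\Phi(x+(\rho-1)u)\ge1.$$
So $(\rho-1)\Phi$ is a $((\rho-1)\vartheta,2)$-potential, and Theorem 4.1 implies
$$
r\le(\rho-1)\vartheta.\tag{4.3}
$$

The next result identifies the rank in the classical cases.

**Proposition 4.2.** *Suppose that $K$ has faces $\{0\}=E_0\subsetneq E_1\subsetneq\dots\subsetneq E_m=K$, and a $\nu$-homogeneous self-concordant barrier $B$. Then $m\le r_\rho\le\nu$ for all $\rho>1$.*

*Proof.* Fix $\lambda>\rho$. Choose points $u_j$ in the relative interior of $E_j$, successively so small that
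$$
(\rho-1)\Big(\lambda\sum_{i<j}u_i+\sum_{i>j}u_i\Big)-(\lambda-\rho)u_j\notin K\qquad(j=1,\dots,m).
$$
This is possible because $K$ is closed, and because membership without the terms $i>j$ would force $u_j$ into the face $E_{j-1}$. Put $x_j=\lambda\sum_{i\le j}u_i+\sum_{i>j}u_i$. The displayed vector is $\rho x_{j-1}-x_j$, so the $x_j$ form a $\rho$-chain, and $x_m=\lambda x_0$. Letting $\lambda\downarrow\rho$ gives $r_\rho\ge m$.

For $u\in K$ one has $-\langle\nabla B(x),u\rangle\ge\|u\|_{\nabla^2B(x)}\ge|u|_x$. The first inequality holds for recession directions [17, §2.3], and the second says that the Dikin ellipsoid lies in $K$. By (2.1),
$$B(x)-B(x+u)\ge\int_0^1\frac{|u|_x}{1+t|u|_x}\,dt=\log|x+u|_x.$$
Now apply Theorem 4.1 to $B/\log\rho$. ∎

Consequently $r_\rho\le n$ always, by [7, 10], with equality for polyhedral cones. On a symmetric cone of rank $m$ one has $r_\rho=m$, and Theorem 3.3(b) gives $\vartheta\ge m/\log(2+\sqrt\kappa)$. For linear and semidefinite programming, smooth barriers therefore cannot improve the order of the classical short step bound.

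## 5. Proof of the characterization

### 5.1. Construction of the barrier

Let $\vartheta=\max\{1,r_\rho/\log\rho\}$, let $\Phi$ be a convex $(\vartheta,\rho)$-potential, and put $R=10\vartheta\rho^2$. We first bound the size of the sections of $\Phi$.

**Lemma 5.1.** *Let $s\in\mathbb R^n$ be such that $m=\inf(\Phi+\langle s,\cdot\rangle)$ is finite, and put $\Gamma=\Phi+\langle s,\cdot\rangle-m$. If $\Gamma(x),\Gamma(y)\le\frac32$, then $|y|_x\le R$.*

*Proof.* From $0\le\Gamma(y/2)=\Gamma(y)+\vartheta\log2-\frac12\langle s,y\rangle$ we get $\langle s,y\rangle<5\vartheta$. Put $u=y/(10\vartheta)$. Then $\Gamma(x+u)\ge0$ gives
$$\Phi(x)-\Phi(x+u)\le\Gamma(x)+\langle s,u\rangle<2.$$
By (4.2), $1+|u|_x<\rho^2$. ∎

Next we regularize $\Phi$. Choose the norms of Definition 3.1 so that $N_{tz}=N_z/t$, and define
$$
\Psi(x)=\inf\big\{\Phi(z)+16\vartheta^2N_z(x-z)^2:\ z\in K^\circ,\ N_z(x-z)\le\tfrac12\big\}.
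$$
No regularity of $z\mapsto N_z$ will be needed.

**Lemma 5.2.** *The function $\Psi$ is $\vartheta$-homogeneous and satisfies $\Phi-\frac1{16}\le\Psi\le\Phi$. Moreover, if $|h|_x\le1/(3d)$, then*
$$\Psi(x+h)+\Psi(x-h)-2\Psi(x)\le41\vartheta^2d^2|h|_x^2 .$$

*Proof.* Homogeneity is clear, and $z=x$ gives $\Psi\le\Phi$. Let $a=N_z(x-z)\le\frac12$. Then $(1-a)z\preceq x\preceq(1+a)z$, so Lemma 2.1 gives $\Phi(x)-\Phi(z)\le-\vartheta\log(1-a)\le2\vartheta a$. The objective at $z$ is thus at least
$$\Phi(x)+16\vartheta^2a^2-2\vartheta a\ge\Phi(x)-\tfrac1{16}.$$
It exceeds $\Phi(x)$ if $a>\frac18$, so the infimum may be restricted to $a\le\frac18$.

For such $z$, (2.1) gives $N_z(h)\le d\,|h|_x|x|_z\le\frac98d\,|h|_x\le\frac38$. Hence $z$ is admissible for both $x+h$ and $x-h$. By the parallelogram law,
$$\Psi(x+h)+\Psi(x-h)\le2\big(\Phi(z)+16\vartheta^2a^2\big)+32\vartheta^2N_z(h)^2.$$
The last term is at most $41\vartheta^2d^2|h|_x^2$. Now take the infimum over $z$. ∎

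Since the norm varies with $z$, the function $\Psi$ need not be convex. Our barrier is its convex envelope $F$. Lemma 5.1 will ensure that this last step only mixes points whose order norms are comparable.

*Proof of Theorem 3.3(a).* Since $\Phi$ is convex, $\Phi-\frac1{16}\le F\le\Psi\le\Phi$. So $F$ is finite, convex and $\vartheta$-homogeneous. Fix $e\in K^\circ$. As $x$ tends to a boundary point of $K$, $\Phi(x+e)$ stays bounded and $|x+e|_x\to\infty$. Hence $F(x)\to\infty$, by (4.2).

*Step 1: size of the sections.* Fix $x\in K^\circ$ and a subgradient $-s$ of $F$ at $x$. Put
$$\Delta(y)=F(y)-F(x)+\langle s,y-x\rangle\ge0,\qquad T=\{y\in K^\circ:\Delta(y)\le1\}.$$
In the notation of Lemma 5.1, $m\ge F(x)+\langle s,x\rangle$, and so $\Gamma\le\Delta+\frac1{16}$. Therefore
$$|y|_{y'}\le R\qquad\text{for all }y,y'\in T.\tag{5.1}$$

*Step 2: second differences.* For $\delta\in(0,\frac12)$, take a convex combination $x=\sum_iw_ix_i$ with $\sum_iw_i\Psi(x_i)\le F(x)+\delta$. Then $\sum_iw_i\Delta(x_i)\le\delta$, so the points $x_i$ that lie in $T$ have total weight $W\ge1-\delta$.

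Let $|v|_x\le1/(6dR)$. Move the points $x_i\in T$ by $\pm v/W$, and keep the others fixed. This gives convex combinations equal to $x\pm v$. Since $x\in T$, (2.1) and (5.1) give $|v/W|_{x_i}\le R|v|_x/W\le1/(3d)$ for the points moved. By Lemma 5.2,
$$F(x+v)+F(x-v)\le2F(x)+2\delta+41\vartheta^2d^2R^2|v|_x^2/W.$$
Letting $\delta\downarrow0$, we obtain
$$
F(x+v)+F(x-v)-2F(x)\le41\vartheta^2d^2R^2|v|_x^2\tag{5.2}
$$
for all $x\in K^\circ$ and all small $v$. In particular, the convex function $F$ is differentiable.

*Step 3: the inner products.* Put $\|v\|_x=N_x(v)/(dR)$. Let $S$ be a section of $F$, and let $x\in S$. By Step 1, inequality (5.1) holds on $S$. For $y,y'\in S$, (2.1) then gives $\|y-y'\|_x\le|y-y'|_x/R\le1$.

Also $|v|_y\le R|v|_x\le dR^2\|v\|_x$ for $y\in S$. So the second difference in (5.2), taken at $y$, is at most $\kappa\|v\|_x^2$, where
$$\kappa=41\vartheta^2d^4R^6=41\cdot10^6\,\vartheta^8d^4\rho^{12}.$$
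The continuous function $F-\frac\kappa2\|\cdot\|_x^2$ thus has nonpositive second differences, for small increments, at every point of the convex set $S$. It is therefore concave on $S$, which means that $F$ is $\kappa$-smooth there. ∎

### 5.2. The converse

*Proof of Theorem 3.3(b).* Let $F$ be a $(\vartheta,\kappa)$-barrier. By Lemma 2.4(b), $x\pm v\in S(x)\subset K$ whenever $\|v\|_x<\sqrt{2/\kappa}$. The diameter bound then gives $\kappa\ge8$. The inclusion in $K$ gives
$$|v|_x\le\sqrt{\kappa/2}\,\|v\|_x\qquad\text{for all }v.\tag{5.3}$$
In the other direction, let $|v|_x\le1/(4\vartheta)$. By Lemma 2.1,
$$D_F(x+v,x)+D_F(x-v,x)=F(x+v)+F(x-v)-2F(x)\le-2\vartheta\log\Big(1-\frac1{4\vartheta}\Big)<1.$$
So $x\pm v\in S(x)$, and $2\|v\|_x\le1$. Hence $\|v\|_x\le2\vartheta|v|_x$ for all $v$. Together with (5.3), this proves $d\le\vartheta\sqrt{2\kappa}$.

Now suppose that $x\preceq y$ and $F(x)-F(y)<1$. Let $z=\frac12(x+y)$. Since $F(z)\ge F(y)$,
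$$D_F(x,z)+D_F(y,z)=F(x)+F(y)-2F(z)\le F(x)-F(y)<1.$$
Thus $x,y\in S(z)$, and so $\|y-x\|_x\le1$. By (5.3), $|y|_x\le1+\sqrt{\kappa/2}$. It follows that $F$ is a convex $(\vartheta,\rho)$-potential for every $\rho>1+\sqrt{\kappa/2}$. Theorem 4.1 gives the bound on $\vartheta$, and (4.3) gives $r\le\vartheta\sqrt{\kappa/2}$. ∎

## 6. Complexity of a short step method with a smooth barrier

Consider the problem $\min\{\langle c,x\rangle:x\in K\cap\mathcal A\}$, where the affine subspace $\mathcal A$ meets $K^\circ$ and $K\cap\mathcal A$ is bounded. Given a $(\vartheta,\kappa)$-barrier $F$, define on $K^\circ\cap\mathcal A$
$$f_\eta=\eta\langle c,\cdot\rangle+F,\qquad G_\eta=f_\eta-\min f_\eta.$$
If $x_*$ minimizes $f_\eta$, then $G_\eta=D_F(\cdot,x_*)$ on this set.

We replace the Newton step by Nesterov's accelerated method [16] in a frozen inner product. Its weights are $\alpha_k=\frac14(k+20\sqrt\kappa)^2$ and $a_k=\alpha_{k+1}-\alpha_k$. The large initial weight keeps the iterates in one section.

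**Algorithm 1.** Input: $\bar\epsilon>0$, $\eta=\eta_0>0$, and $x$ with $G_{\eta_0}(x)\le\frac1{64}$. While $2\vartheta/\eta>\bar\epsilon$, repeat:

1. Set $\eta\leftarrow(1+\theta)\eta$, where $\theta=1/(6\sqrt\vartheta)$.
2. Let $g$ be the gradient of $f_\eta$ along $\mathcal A$ for $\langle\cdot,\cdot\rangle_x$, and set $x_0=z_0=x$.
3. For $k=0,\dots,N-1$, where $N=\lceil23\sqrt\kappa\rceil$, set
$$y_k=x_k+\frac{a_k}{\alpha_{k+1}}(z_k-x_k),\qquad x_{k+1}=y_k-\frac1\kappa g(y_k),\qquad z_{k+1}=z_k-\frac{a_k}\kappa g(y_k).$$
4. Set $x\leftarrow x_N$.

Each inner iteration needs one gradient of $F$ and one linear system, whose matrix is fixed during the outer iteration.

**Theorem 6.1.** *Let $\bar\epsilon<2\vartheta/\eta_0$. Algorithm 1 returns a feasible $\bar\epsilon$-optimal point after at most*
$$\lceil23\sqrt\kappa\rceil\cdot\Big\lceil7\sqrt\vartheta\,\log\frac{2\vartheta}{\eta_0\bar\epsilon}\Big\rceil$$
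*inner iterations.*

*Proof.* We show that each outer iteration preserves the condition $G_\eta(x)\le\frac1{64}$.

*The update of $\eta$.* Let $x_\pm$ minimize $f_{(1\pm\theta)\eta}$. Evaluate $f_\eta$ at the midpoint of $(1+\theta)x_+$ and $(1-\theta)x_-$, which lies in $\mathcal A$. Convexity and homogeneity give
$$2\min f_\eta\le\min f_{(1+\theta)\eta}+\min f_{(1-\theta)\eta}-\vartheta\log(1-\theta^2).$$
Since $f_\eta(x)$ is affine in $\eta$ and $G_{(1-\theta)\eta}(x)\ge0$, it follows that
$$G_{(1+\theta)\eta}(x)\le2G_\eta(x)-\vartheta\log(1-\theta^2)\le\tfrac1{32}+\tfrac1{35}<\tfrac1{16}.$$

*The inner loop.* Write $G$ and $x_*$ for the gap and a minimizer at the new value of $\eta$. Note that $x\in S(x_*)$. Put
$$\mathcal E_k=\alpha_kG(x_k)+\tfrac\kappa2\|z_k-x_*\|_x^2.$$
Then $\mathcal E_0\le7\kappa$. Assume that $\mathcal E_k\le7\kappa$. Then $G(x_k)\le0.07$, $\|x_k-x_*\|_x\le1$ and $\|z_k-x_*\|_x\le4$. Since $a_k^2\le\alpha_{k+1}$, we have $a_k/\alpha_{k+1}\le1/(10\sqrt\kappa)$, and so $\|y_k-x_k\|_x\le1/(2\sqrt\kappa)$.

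Lemma 2.4(b) now gives $y_k\in S(x_*)$, and Lemma 2.4(a) gives
$$G(x_{k+1})\le G(y_k)-\tfrac1{2\kappa}\|g(y_k)\|_x^2.$$
By convexity, $\alpha_{k+1}G(y_k)\le\alpha_kG(x_k)+a_k\langle g(y_k),z_k-x_*\rangle_x$. Expanding $\|z_{k+1}-x_*\|_x^2$, we obtain
$$\mathcal E_{k+1}\le\mathcal E_k+\frac{a_k^2-\alpha_{k+1}}{2\kappa}\|g(y_k)\|_x^2\le\mathcal E_k.$$
By induction, $G(x_N)\le7\kappa/\alpha_N\le\frac1{64}$.

*Termination.* Let $w\in K\cap\mathcal A$. By Lemma 2.1, $F(\frac{x+w}2)\le F(x)+\vartheta\log2$. Comparing $f_\eta$ at $x$ and at $\frac{x+w}2$ gives
$$\eta\langle c,x-w\rangle\le\tfrac1{32}+2\vartheta\log2\le2\vartheta.$$
The iteration count follows from $\log(1+\theta)\ge1/(7\sqrt\vartheta)$. ∎

Suppose that $g$ is only known up to a relative error $\varepsilon<1$, as in [12]. One may then use steepest descent with exact line search in the inner loop. By Lemma 2.4(a) and the diameter bound, each step decreases $G$ by at least $(1-\varepsilon^2)G^2/(2\kappa)$. Hence $\lceil128\kappa/(1-\varepsilon^2)\rceil$ steps per outer iteration suffice.

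### 6.1. A method that does not evaluate the barrier

Chains can also be used directly. Let $\mathcal V$ be a subspace that meets the interior of $K^*$, and consider the problem of finding a point in this intersection. Assume that the norms $N_x$ are available. Assume also an oracle that, given $s$, either confirms $s\in\operatorname{int}K^*$ or returns $u\in K\setminus\{0\}$ with $\langle s,u\rangle\le0$.

The following is a variant of the rescaled perceptron method [6, 2, 18]. The rank takes over the role played there by the dimension or the Jordan rank.

**Theorem 6.2.** *Let $x_0\in K^\circ$ and $\omega>0$. Suppose that some $s_*\in\mathcal V$ satisfies $\langle s_*,x_0\rangle=1$ and $\langle s_*,u\rangle\ge\omega|u|_{x_0}$ for all $u\in K$. Then a point of $\mathcal V\cap\operatorname{int}K^*$ can be found with $O\big(r^5d^2(1+\log(1/\omega))\big)$ oracle calls and projections onto $\mathcal V$.*

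*Proof.* Put $\vartheta=r/\log2$ and $T=\lceil4\vartheta^4d^2\rceil$. The method works in phases, starting from $x=x_0$. In the phase at $x$, identify $\mathbb R^n$ with its dual through the inner product of $N_x$, and let $P$ be the orthogonal projection onto $\mathcal V$.

Start with $w_0=0$. For $j<T$, query $Pw_j$ and stop if it is confirmed. Otherwise normalize the answer $u_j$ so that $N_x(u_j)=1$, and put $w_{j+1}=w_j+u_j$. Since $Pw_j$ and $Pu_j$ have a nonpositive inner product, $N_x(Pw_T)\le\sqrt T$.

Let $-p$ be a subgradient at $x$ of a convex $(\vartheta,2)$-potential. By (4.1), $\langle p,u\rangle\ge|u|_x$ on $K$. By homogeneity, $\langle p,x\rangle=\vartheta$. Hence $\vartheta|w_T|_x\ge\langle p,w_T\rangle\ge T/d$.

The next phase starts at $x^+=x+w_T/|w_T|_x$, so that $|x^+|_x=2$. Moreover $\langle s_*,w_T\rangle=\langle s_*,Pw_T\rangle\le\sqrt T\langle s_*,x\rangle$, which gives $\langle s_*,x^+\rangle\le(1+\frac1{2\vartheta})\langle s_*,x\rangle$. Thus $k$ unsuccessful phases produce a $2$-chain with
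$$k\le\vartheta\log|x_k|_{x_0}\le k/2+\vartheta\log(1/\omega).$$
It follows that $k\le2\vartheta\log(1/\omega)$. ∎

## 7. Implications for epigraph cones

For a differentiable convex $f:\mathbb R^n\to\mathbb R$ of superlinear growth, consider the regular cone
$$K_f=\operatorname{cl}\{(t,\sigma,x):\ \sigma>0,\ t\ge\sigma f(x/\sigma)\}.$$
At an interior point, write $b=x/\sigma$ and $\delta=t-\sigma f(b)$. Let $z$ be an interior point with data $\delta_0,\sigma_0,b_0$. The linear map
$$
(t,\sigma,x)\mapsto\Big(\frac{t-\sigma f(b_0)-\langle\nabla f(b_0),x-\sigma b_0\rangle}{\delta_0},\ \frac\sigma{\sigma_0},\ \frac{x-\sigma b_0}{\sqrt{\delta_0\sigma_0}}\Big)\tag{7.1}
$$
sends $z$ to $(1,1,0)$ and divides $\delta$ by $\delta_0$. It sends $K_f$ to $K_{\tilde f}$, where
$$\tilde f(\xi)=\frac{\sigma_0}{\delta_0}D_f\big(b_0+\sqrt{\delta_0/\sigma_0}\,\xi,\ b_0\big).$$

### 7.1. Smooth strongly convex functions

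Let $\mathcal F_{\mu,L}$ denote the $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^n$, for the Euclidean norm $\|\cdot\|$.

**Proposition 7.1.** *If $f_1,\dots,f_m\in\mathcal F_{\mu,L}$, then $F=-\sum_i\log(\delta_i\sigma_i)$ is a $(2m,O(L/\mu))$-barrier for $K_{f_1}\times\dots\times K_{f_m}$.*

*Proof.* The function $F$ is convex and $2m$-homogeneous, and tends to infinity at the boundary. Consider one factor first. At $w=(t,\sigma,x)$, define
$$Q_w(v)=\frac{\langle\nabla\delta(w),v\rangle^2}{\delta^2}+\frac L\mu\frac{v_\sigma^2}{\sigma^2}+\frac L{\delta\sigma}\|v_x-v_\sigma b\|^2.$$
The perspective of $\frac L2\|\cdot\|^2-f$ is convex. Hence the second derivative of $F$ along a line with direction $v$ is at most $Q_w(v)$, almost everywhere on the line.

Both $Q$ and $\mathcal F_{\mu,L}$ are preserved by (7.1). So we may study the section at $z=(1,1,0)$, assuming $f(0)=0$ and $\nabla f(0)=0$. Then $Q_z(v)=v_t^2+\frac L\mu v_\sigma^2+L\|v_x\|^2$, and
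$$D_F(w,z)=(\delta-1-\log\delta)+(\sigma-1-\log\sigma)+\sigma f(b).$$
On $S(z)$ this gives $\delta,\sigma\in[\frac17,4]$, $\mu\|b\|^2\le14$ and $\|\nabla f(b)\|^2\le14L$. It also gives
$$Q_z(w-z)\le O(L/\mu)\,D_F(w,z).$$
Next, $\langle\nabla\delta(w),v\rangle=v_t-\langle\nabla f(b),v_x\rangle+(\langle\nabla f(b),b\rangle-f(b))v_\sigma$. Use the coordinates $(v_t,\sqrt L\,v_x,\sqrt{L/\mu}\,v_\sigma)$. Up to the bounded factors $\delta$ and $\sigma$, the form $Q_w$ arises from $Q_z$ by a block triangular map with identity diagonal and off-diagonal blocks of norm at most $14$. So $Q_w$ and $Q_z$ are equivalent up to absolute constants.

For the product, add the forms of the factors. On a section, the divergences of the factors sum to less than $1$. In the form at any point of the section, the squared diameter is therefore $O(L/\mu)$, and $F$ is $O(1)$-smooth. Rescaling the forms completes the proof. ∎

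By Theorem 6.1, problems with $m$ constraints $f_i(A_iy+b_i)\le\ell_i(y)$, with $\ell_i$ affine, need $O(\sqrt{mL/\mu})$ iterations per digit of accuracy. This holds whatever the conditioning of the matrices $A_i$. Self-concordant barriers for these cones cannot give this bound, even for $m=1$ and $L/\mu=2$.

**Theorem 7.2.** *Let $\varphi(u)=u^2+\max\{u,0\}^2$ and $f(x)=\sum_{i=1}^n\varphi(x_i)$. Then $K_f$ has a $(2,O(1))$-barrier, while every self-concordant barrier for $K_f$ has parameter $\nu>n/480000$.*

*Proof.* Since $f\in\mathcal F_{2,4}$, the first claim is Proposition 7.1. For the second, restrict the barrier to $\sigma=1$. This gives a $\nu$-self-concordant barrier $B(t,x)$ for the epigraph of $f$. It satisfies
$$\langle\nabla B(z),z'-z\rangle\le\nu\tag{7.2}$$
for all $z'$ in the epigraph [16, §5.3].

Put $\eta=1/200$ and $h(x)=\min_t\{B(t,x)+\eta t\}$. The minimum exists, because (7.2) gives $-\partial_tB\le\nu/(t-f(x))$. Partial minimization preserves self-concordance [16, §5.1], and $h$ has a positive definite Hessian.

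At the minimizing $t$ we have $\nabla B=(-\eta,\nabla h(x))$ and $t\ge f(x)$. Apply (7.2) with $z'=(f(x+v),x+v)$, and use the smoothness of $f$:
$$\langle\nabla h(x)-\eta\nabla f(x),v\rangle-2\eta\|v\|^2\le\nu.$$
Maximizing over $v$ gives $\|\nabla h(x)-\eta\nabla f(x)\|^2\le8\eta\nu$.

Average this inequality over $x\in\{-1,0,1\}^n$. We find a line parallel to a coordinate axis on which the restriction $\gamma$ of $h$ satisfies
$$(\gamma'(u)-\eta\varphi'(u))^2\le24\eta\nu/n\qquad(u=-1,0,1).$$
If $\nu\le n/480000$, these three errors are at most $\eta/10$. The values of $\varphi'$ at the three points are $-2$, $0$ and $4$. By the mean value theorem, there are $\xi_1,\xi_2\in(-1,1)$ with $\gamma''(\xi_1)\le2.2\eta$ and $\gamma''(\xi_2)\ge3.8\eta$. Then $\gamma''(\xi_1)^{-1/2}-\gamma''(\xi_2)^{-1/2}>2$. This contradicts self-concordance, which says that $(\gamma'')^{-1/2}$ is $1$-Lipschitz. ∎

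These cones have bounded rank and distortion, by Theorem 3.3(b). Hence Corollary 3.4 fails for self-concordant barriers. The underlying phenomenon goes back to Nemirovski and Semenov [15]: in high dimension, a function with a Lipschitz gradient need not be close to one with a well-behaved Hessian.

### 7.2. Powers of the $\ell_p$ norm

Our last example shows that bounded rank does not imply bounded distortion. In this subsection, all implied constants depend only on $p\in(1,\infty)$.

**Proposition 7.3.** *For $f(x)=\|x\|_p^p$, the cone $K_f$ has $r=O(1)$ and $d=\Theta(n^{|1/2-1/p|})$. It has a smooth barrier with $\vartheta\le3$ and $\kappa=O(n^{|2-4/p|})$.*

*Proof.* By homogeneity and compactness in one variable,
$$D_f(a,b)\asymp\sum_i(|b_i|+|a_i-b_i|)^{p-2}(a_i-b_i)^2\asymp\|J(a)-J(b)\|^2,$$
where $J(a)_i=\operatorname{sign}(a_i)|a_i|^{p/2}$. Hence $D_f(b',a)\le C(D_f(b,a)+D_f(b,b'))$ for a constant $C$.

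*Rank.* The cone is defined by $\sigma\ge0$ and the linear inequalities $\ell_a\ge0$, $a\in\mathbb R^n$, where $\ell_a=\delta+\sigma D_f(b,a)$ on the interior. Let $z\preceq z'$ be interior points with $\delta'\le2\delta$ and $\sigma'\le2\sigma$. Then $\sigma D_f(b,b')\le\ell_{b'}(z)\le\ell_{b'}(z')\le2\delta$. Consequently $\ell_a(z')\le(2+4C)\ell_a(z)$ for all $a$, and so $|z'|_z\le2+4C$.

Both $\delta$ and $\sigma$ are nondecreasing for $\preceq$. Thus $-\log(\delta\sigma)/\log2$ is a convex $(2/\log2,\,3+4C)$-potential, and (4.3) bounds $r$.

*Distortion.* Apply (7.1), and put $\Sigma=\{\xi:\tilde f(\xi)\le1,\ \tilde f(-\xi)\le1\}$. The unit ball of the order norm at $(1,1,0)$ contains $(\pm1,0,0)$, $(0,\pm1,0)$ and $\{0\}^2\times\Sigma$. It is contained in $[-1,1]^2\times2\Sigma$. So it suffices to compare $\Sigma$ with an ellipsoid.

By the first display, after rescaling the coordinates we have $\tilde f(\pm\xi)\asymp\frac1n\sum_i\psi_i(\xi_i)$. Here each $\psi_i$ is even, $\psi_i(1)=1$, and $\psi_i(\lambda u)/\psi_i(u)$ lies between $\lambda^2$ and $\lambda^p$. With $p_-=\min\{p,2\}$ and $p_+=\max\{p,2\}$, this gives
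$$|u|^{p_-}-1\le\psi_i(u)\le|u|^{p_+}+1.$$
So $\Sigma$ lies between Euclidean balls with radii of order $n^{1/p_+}$ and $n^{1/p_-}$. For $b_0=0$, $\Sigma$ is an $\ell_p$ ball, whose Banach–Mazur distance to the Euclidean ball is $n^{|1/2-1/p|}$.

The last claim follows from Theorem 4.1 and Theorem 3.3(a) with $\rho=3+4C$. ∎

## 8. Concluding remarks

When self-concordance is replaced by smoothness on sections, the best barrier of a cone is determined, up to polynomial factors, by its monotone chains and the shape of its order norms. Our lower bounds concern the parameters of such barriers, and are not lower bounds for arbitrary algorithms.

The exponents in Corollary 3.4 are not sharp for all cones. On the orthant, for instance, the logarithmic barrier gives a much better bound than the general construction. It would be interesting to know whether $\chi(K)=O(d\sqrt r)$ always holds. We also do not know whether $r$ is bounded by a function of $d$. If it were, a family of cones would have dimension-free smooth barriers exactly when its order norms are uniformly close to Euclidean norms.
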